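# Limits of Simultaneous Statistical Inference for Optimal Performance in a Black-box with Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Lian, Hu, Wu and Zheng (2025) optimize a noisy black-box and infer its optimal performance in one online run. They are motivated by data streams with change points, but their analysis assumes that nothing changes. We determine how far such guarantees extend. The black-box is evaluated once in each of $n$ periods, its mean function changes fewer than $M$ times, and the target is the time average of the optimal performances. In fixed dimension, for uniformly strongly convex means with bounded Hessians and Hölder smoothness $\beta\in[2,3]$, and for noise of bounded variance, the minimax error is $n^{-1/2}+(M/n)^{(\beta-1)/2}$ up to logarithmic factors. At the smoothness $\beta=3$ used by Lian et al., root-$n$ confidence intervals are impossible when $M/\sqrt n\to\infty$, even if the change points are known. When $M=o(\sqrt n/\log^{14}n)$, and under a regularity condition on the noise, an online algorithm that does not know $M$ attains a central limit theorem with the variance of an oracle who knows every minimizer. Estimators that are unbiased for the performance of the recommended parameters already lose the root-$n$ error rate beyond order $n^{1/4}$ changes.

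## 1 Introduction

A black-box can be studied only by feeding it inputs and recording noisy outputs. Its manager wants two things from the same data: a good parameter vector, and a confidence interval (CI) for the best achievable performance. Lian et al. (2025) call these the dual tasks of optimization and statistical inference. They address them by combining simultaneous perturbation stochastic approximation (SPSA) with exponential smoothing.

Their case for working online rests on streaming data. Similar problems are solved period after period, change points occur, and analyzing them is costly. Their theory, however, concerns one fixed black-box. We ask how many change points inference for the optimal performance can tolerate.

In period $t=1,\dots,n$, an algorithm chooses an input $X_t\in\mathbb R^p$ and observes one realization of $Y_t(X_t)$, where

$$Y_t(\theta)=\mu_t(\theta)+\sigma_t(\theta)\,\epsilon_{t,\theta}.\tag{1}$$

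The noise has mean zero and variance one. Given the past and the input, the output follows a law that depends only on $(t,X_t)$ and is fixed in advance. Each $\mu_t$ is strongly convex, with minimizer $\theta_t^*$ and minimum $\mu_t^*$. The sequence $\mu_1,\dots,\mu_n$ has at most $M$ constant segments. Our target is the average optimal performance

$$\mu^*=\frac1n\sum_{t=1}^n\mu_t^*.\tag{2}$$

For $M=1$ this is the target of Lian et al. In general, $n\mu^*$ is the expected cost of a manager who always knows the current minimizer, so it is the benchmark that defines dynamic regret.

For $M=1$, root-$n$ estimators are due to Mokkadem and Pelletier (2007), Belitser et al. (2012) and Akhavan et al. (2020). Wu et al. (2022) obtain a central limit theorem (CLT) with a four-point method. These methods evaluate the black-box near a parameter vector whose optimality gap is small enough to ignore. The smallest worst-case gap has order $n^{-(\beta-1)/\beta}$ (Polyak and Tsybakov, 1990; see Loginov et al., 2026, for the dependence on dimension).

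Work on changing black-boxes has concentrated on regret (Besbes et al., 2015; Wang, 2022; Liu et al., 2025). Averaging the outputs of a low-regret algorithm estimates (2) with worst-case error $(M/n)^{1/2}$ at best. We are not aware of a better bound for growing $M$ in the literature. Gafni et al. (2026) track a scalar mean through multiple change points, and Sahu and Wells (2026) infer current effects in drifting multi-armed bandits. Their targets involve no minimization over a continuous parameter. Kong et al. (2020) show, for linear contextual bandits, that an optimal value can be easier to estimate than an optimal policy.

With many change points the optimality gap cannot be ignored. It has the same sign in every segment, so it accumulates while the noise averages out. We therefore estimate the gap and remove it, and we show how much of it can be removed. Our contributions are the following. They hold in fixed dimension, under the convexity, smoothness and noise assumptions of Section 3.

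- We prove that every algorithm has worst-case error at least $n^{-1/2}+(M/n)^{(\beta-1)/2}$, up to a logarithmic factor. Root-$n$ inference is impossible once $M/n^{(\beta-2)/(\beta-1)}\to\infty$. Both statements hold with known, equally spaced change points.
- We give an online algorithm that attains this error up to a logarithmic factor, without knowing the number, times or sizes of the changes. Slightly below the threshold it has a CLT with the oracle variance and a consistent variance estimator.
- We show that smoothness beyond $\beta=3$ does not improve the exponent when segment lengths are unrestricted. An error of order $M/n$ is unavoidable even for quadratic means.

Section 2 presents the algorithm and Section 3 its guarantees. Section 4 gives the lower bounds and compares methods, and Section 5 concludes. Proofs are in the appendices.

## 2 Algorithm

The algorithm is given $n$, a compact convex set $\Theta$ with nonempty interior that contains the minimizers, and the constants $\beta,\lambda,L,\bar\sigma$ of Section 3. The letter $C$ denotes positive constants that depend only on $p,\Theta,\beta,\lambda,L,\bar\sigma$. Norms are Euclidean or operator norms. In statements about the algorithm, $n$ exceeds such a constant.

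### 2.1 Algorithm description

Set

$$\ell=\lceil\log_2n\rceil,\quad K=\lceil24L/\lambda\rceil\,\ell,\quad \tau=\ell^2(3K+1),\quad N=\lfloor n/\tau\rfloor,\quad c_i=2^{-i}.$$

Iteration $k=1,\dots,N$ consists of $\tau$ consecutive periods and has parameter vector $\theta_k$. Leftover periods use $\theta_{N+1}$, and their outputs are ignored.

**Probes.** A probe is a pair $(i,r)$ with $1\le i\le\ell$ and $0\le r\le3K$. Probes with $r>2K$ serve optimization, and the others serve inference. In each iteration the probes are assigned to distinct periods, uniformly at random. The remaining periods, a fraction $1-1/\ell$, use the unperturbed input $\theta_k$. Let $\bar y_k$ and $s_k^2$ be the sample mean and the unbiased sample variance of their outputs.

Fix a smooth even probability density $\kappa$ supported in the unit ball, and let $V$ be the volume of that ball. Probe $(i,r)$ draws $u$ uniformly from the ball, observes an output $y$ at $\theta_k+c_iu$, and reports the gradient and Hessian estimates

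$$-Vc_i^{-1}y\,\nabla\kappa(u),\qquad Vc_i^{-2}y\,\nabla^2\kappa(u).\tag{3}$$

**Windows.** For $j\ge0$ let

$$T_j=\ell^8\,16^j,\qquad\rho_j=T_j^{-1/2},\qquad\delta_j=\rho_j^{(\beta-1)/\beta},\qquad a_j=\min\{i:c_i^\beta\le\rho_j\}.$$

A window of level $j$ is a block of iterations $W=\{(m-1)T_j+1,\dots,mT_j\}$ contained in $\{1,\dots,N\}$. Write $\hat g_{i,r}$ and $\hat H_{i,r}$ for the averages of (3) over $W$. Let $\tilde g_W$ be the coordinatewise median of $\hat g_{a_j,r}$, $2K<r\le3K$.

**Optimization.** A window is *active* if no update occurs in any of its iterations before the last. It is *quiet* if no update occurs in any of its iterations. An update occurs at the end of iteration $k$ if some active window $W$ ending at $k$, of level $j$ say, has $\|\tilde g_W\|>A\delta_j$. The constant $A$ is fixed in Appendix B. Using the shortest such window, we set

$$\theta_{k+1}=\Pi_\Theta\big[\theta_k-\tilde g_W/L\big],\tag{4}$$

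where $\Pi$ denotes projection. Otherwise $\theta_{k+1}=\theta_k$.

**Inference.** Let $W$ be a quiet window. For a scale index $a$, start from $x=0$ and apply

$$x\leftarrow x-(\hat g_{a,r}+\hat H_{a,r}x)/L\tag{5}$$

for $r=1,\dots,K$. Call the result $\hat x_a$. Define $\hat x_a'$ in the same way from $r=K+1,\dots,2K$. With $\hat P_i(x,x')=\hat g_{i,0}^{\mathsf T}x+\frac12x^{\mathsf T}\hat H_{i,0}x'$, put

$$\hat G_j=\hat P_j(\hat x_j,\hat x_j')+\sum_{a=a_j}^{j-1}\big(\hat P_{2j-a}-\hat P_{2j-a-1}\big)(\hat x_a,\hat x_a').\tag{6}$$

We set $\hat G_j=0$ if $j=-1$ or $a_j>j$. If $W$ has level $j$, its correction is $\hat D_W=\hat G_j-\hat G_{j-1}$, with both terms computed from the data of $W$. The final estimates are

$$\hat\mu_n=\Pi_{[-2L,2L]}\Big[\frac1N\Big(\sum_{k=1}^N\bar y_k+\sum_{W\text{ quiet}}|W|\,\hat D_W\Big)\Big],\qquad v_n=\frac1N\sum_{k=1}^Ns_k^2.\tag{7}$$

> **Algorithm 1.** Choose any $\theta_1\in\Theta$. For $k=1,\dots,N$:
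> 1. Assign the probes, observe the $\tau$ outputs, and update the running sums of the current window of each level.
> 2. Test the active windows that end at $k$, and compute $\theta_{k+1}$.
> 3. Add $\bar y_k$, $s_k^2$ and the corrections of the quiet windows that end at $k$ to the sums in (7).
>
> Return $\theta_{N+1}$ and the CI $\hat\mu_n\pm z_{1-\alpha/2}\sqrt{v_n/n}$, where $z_{1-\alpha/2}$ is the standard normal quantile.

Every level satisfies $j\le\ell/4$, so all scale indices above lie in $\{1,\dots,\ell\}$. The algorithm stores $O(\ell^3)$ numbers.

### 2.2 On the estimators

This subsection gives intuition only, for $\beta=3$ and without logarithmic factors.

**Why fine scales are paired with coarse scales.** A stationary window of length $T$ leaves an optimality gap of order $T^{-2/3}$. Detail of the mean function at scale $w$ has slope $O(w^2)$. A quadratic fit at scale $h$ locates the minimizer with bias $O(h^2)$. Reading the detail at that location therefore has bias $(hw)^2$ and noise $1/(Thw)$. Formula (6) keeps $hw\approx T^{-1/2}$, which reduces the bias to $1/T$ with standard error $T^{-1/2}$.

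**Why a change point is cheap.** Suppose that a quiet window of length $T$ hides some changes. Its probes see the average of the mean functions, which is again smooth and strongly convex. Both $\hat G_j$ and $\hat G_{j-1}$ estimate the negative gap of this one function with bias $1/T$. Hence $|W|\hat D_W$ has mean of order one, and the changes never need to be located.

The ingredients have precedents. Kernel estimates like (3) go back to Polyak and Tsybakov (1990), and medians of means to Nemirovski and Yudin (1983). Recursion (5) is the stochastic Neumann series of Agarwal et al. (2017). Products of scales are truncated in a similar way by Kerkyacharian and Picard (1996) and Robins et al. (2008). Telescoping over levels is the multilevel idea of Giles (2008), applied to optimal values by Blanchet and Glynn (2015). Nested windows are standard in online learning (Daniely et al., 2015).

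## 3 Convergence Analysis

Fix $\beta\in[2,3]$, $0<\lambda<L$ and $\bar\sigma>0$. Let $\mathcal H$ be the set of $f\in C^2(\mathbb R^p)$ such that, for all $\theta\ne\theta'$,

$$\lambda I\preceq\nabla^2f(\theta)\preceq LI,\qquad\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le L\|\theta-\theta'\|^{\beta-2}.$$

**Assumptions:**

- **A1** For every $t$, we have $\mu_t\in\mathcal H$, $\theta_t^*\in\Theta$ and $|\mu_t^*|\le L$.
- **A2** There are at most $M-1$ periods $t$ with $\mu_t\ne\mu_{t+1}$, where $1\le M\le n$.
- **A3** For all $t$ and $\theta$, we have $0\le\sigma_t(\theta)\le\bar\sigma$.

**Remark 1.** For $\beta=3$, A1 is a global and uniform version of the smoothness and convexity assumed by Lian et al. A2 requires no minimum spacing and no minimum jump size. The noise law may change in every period.

We begin with the optimization task.

**Proposition 1.** *Under A1–A3, Algorithm 1 satisfies*

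$$\mathsf E\Big[\frac1n\sum_{t=1}^n\|\theta_{\lceil t/\tau\rceil}-\theta_t^*\|^2\Big]\le C\ell^9(M/n)^{(\beta-1)/\beta}.$$

Proposition 2 below shows that this is optimal up to the logarithmic factor.

### 3.1 Convergence rate of the performance estimator

We first describe what (6) estimates. For $f\in\mathcal H$ let

$$g_i(f)=\int\nabla f(c_iu)\kappa(u)\,du,\qquad H_i(f)=\int\nabla^2f(c_iu)\kappa(u)\,du.$$

Put $P_i(x)=g_i^{\mathsf T}x+\frac12x^{\mathsf T}H_ix$, and let $x_i=-H_i^{-1}g_i$ be its minimizer. Define

$$G_j(f)=P_j(x_j)+\sum_{a=a_j}^{j-1}(P_{2j-a}-P_{2j-a-1})(x_a),\qquad\Gamma(f)=\min f-f(0),$$

again with $G_j=0$ if $j=-1$ or $a_j>j$.

**Lemma 1.** *Let $j$ be the level of a window. If $f\in\mathcal H$ and $\|\nabla f(0)\|\le3A\delta_j$, then*

$$|G_j(f)-\Gamma(f)|\le C\ell\,4^{-j(\beta-1)}.$$

**Theorem 1.** *Under A1–A3, Algorithm 1 satisfies*

$$\mathsf E|\hat\mu_n-\mu^*|\le C\big[n^{-1/2}+\ell^{14}(M/n)^{(\beta-1)/2}\big].$$

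**Remark 2.** For $\beta=3$, the total $\sum_t\mu_t^*$ is estimated with error $O(\sqrt n+M\log^{14}n)$. The worst-case dynamic regret against this total is at least of order $\sqrt{Mn}$, by Proposition 2.

### 3.2 Weak convergence and the variance estimator

An oracle who samples at $\theta_t^*$ in every period and averages the outputs has variance $\sigma_*^2/n$, where $\sigma_*^2=n^{-1}\sum_t\sigma_t^2(\theta_t^*)$. We consider a sequence of black-boxes indexed by $n$ and add one condition.

- **(C)** For some $d\in(0,1]$ and $L'<\infty$ independent of $n$, every $\sigma_t$ is $L'$-Lipschitz, $\sup_{t,\theta}\mathsf E|\epsilon_{t,\theta}|^{2+d}\le L'$, and $\sigma_*^2\ge1/L'$.

**Theorem 2.** *Assume A1–A3, (C), and $\sqrt n\,\ell^{14}(M/n)^{(\beta-1)/2}\to0$. Then*

$$v_n-\sigma_*^2\xrightarrow{\mathsf P}0,\qquad\frac{\hat\mu_n-\mu^*}{\sqrt{v_n/n}}\xrightarrow{d}\mathcal N(0,1).$$

The sequence of black-boxes is arbitrary, so the coverage of the CI converges uniformly over the class. For $\beta=3$, the growth condition reads $M=o(\sqrt n/\log^{14}n)$.

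## 4 Comparative Analysis

We now compare Algorithm 1 with every other method. A competitor may be randomized, know $M$, store all its data and query anywhere in $\mathbb R^p$. A *Gaussian black-box* is one that satisfies A1 and A2 and has outputs $\mathcal N(\mu_t(\theta),\bar\sigma^2)$. Such black-boxes also satisfy A3 and (C).

### 4.1 Lower bounds for all algorithms

**Theorem 3.** *Let $1\le M\le n$. Split the periods into $M$ segments whose lengths differ by at most one, and reveal this partition. For every algorithm with output $\hat\mu$, some Gaussian black-box that is constant on these segments satisfies, with probability at least $1/4$,*

$$|\hat\mu-\mu^*|\ge\frac1C\Big[n^{-1/2}+\Big(\frac M{n^2}\Big)^{\frac{\beta-1}{2\beta}}+\frac{(M/n)^{(\beta-1)/2}}{\log^\beta(2M)}\Big].$$

The third term matches Theorem 1. Its proof places the minimizer on either a crest or a trough of a fixed, known ripple. The ripple is slightly finer than the accuracy with which the minimizer can be located. The second term, which has no logarithm, shows where root-$n$ inference ends.

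**Theorem 4.** *Let $1\le M\le n$. For every algorithm with output $\hat\mu$, some Gaussian black-box with quadratic means satisfies $|\hat\mu-\mu^*|\ge C^{-1}(n^{-1/2}+M/n)$ with probability at least $1/4$.*

The proof of Theorem 4 uses very short segments. We do not claim it under a minimum spacing.

**Corollary 1.** *Over the black-boxes satisfying A1–A3, the minimax value of $\mathsf E|\hat\mu-\mu^*|$ is $n^{-1/2}+(M/n)^{(\beta-1)/2}$, up to a power of $\log n$. If $M/n^{(\beta-2)/(\beta-1)}\to\infty$, no CI has both limiting coverage above $3/4$ and length $O_{\mathsf P}(n^{-1/2})$ along every sequence of Gaussian black-boxes.*

*Proof.* The first claim combines Theorems 1 and 3. Under the stated growth of $M$, the second term in Theorem 3 is of larger order than $n^{-1/2}$. Apply that theorem to the midpoint of the CI. ∎

### 4.2 Comparison with uncorrected estimators

The next statement applies the arguments of Shamir (2013) and of Polyak and Tsybakov (1990) in each segment. We include it only for comparison.

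**Proposition 2.** *Fix any algorithm, and any recommendations $\hat\theta_1,\dots,\hat\theta_n$ computed from its data. Each of the following holds for some Gaussian black-box:*

$$\text{(i)}\ \ \mathsf E\Big[\frac1n\sum_t\mu_t(X_t)\Big]-\mu^*\ge\frac1C\Big(\frac Mn\Big)^{1/2},\qquad\text{(ii)}\ \ \mathsf E\Big[\frac1n\sum_t\mu_t(\hat\theta_t)\Big]-\mu^*\ge\frac1C\Big(\frac Mn\Big)^{\frac{\beta-1}\beta}.$$

Part (i) bounds the bias of the average output. The time average of the exponential smoother of Lian et al., with step size $\gamma$, differs from the average output by $O(1/(n\gamma))$ in mean. Part (ii) bounds the bias that remains after the effect of perturbations is removed perfectly, which is the aim of the four-point method.

### Summary

Table 1 collects the results for $\beta=3$.

| Estimator | Worst-case error due to changes | Mean error $O(n^{-1/2})$ |
|---|---|---|
| Average of the outputs | $\gtrsim(M/n)^{1/2}$ | needs $M=O(1)$ |
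| Unbiased for $n^{-1}\sum_t\mu_t(\hat\theta_t)$ | $\gtrsim(M/n)^{2/3}$ | needs $M=O(n^{1/4})$ |
| Any estimator | $\gtrsim M/n$ | needs $M=O(n^{1/2})$ |
| Algorithm 1 | $\lesssim\ell^{14}M/n$ | holds if $M=O(n^{1/2}/\ell^{14})$ |

*Table 1: Tolerance of change points under A1–A3 with $\beta=3$.*

## 5 Conclusion

Under the smoothness used by Lian et al., online root-$n$ inference for the average optimal performance tolerates about $\sqrt n$ change points, and no method tolerates more. For $2<\beta<3$ the threshold is $n^{(\beta-2)/(\beta-1)}$, again up to logarithmic factors.

Algorithm 1 is designed to establish these rates. Its logarithmic factors are too large for practical use, and we report no simulations. It also spends a fraction $1/\ell$ of the periods on probes, so we make no claim of optimal regret. Open questions include the exact logarithmic factors, the rate under a variation budget, and the rate for $\beta>3$ with well-separated change points.

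## Appendix A. Gradient and Hessian estimators

Since $\kappa$ is even, Taylor's formula gives, for $f\in\mathcal H$,

$$\|g_i(f)-\nabla f(0)\|\le Lc_i^{\beta-1},\qquad\|H_i(f)-\nabla^2f(0)\|\le Lc_i^{\beta-2},\qquad\lambda I\preceq H_i(f)\preceq LI.\tag{A-1}$$

By definition, $c_{a_j}\le\rho_j^{1/\beta}<2c_{a_j}$. Hence

$$c_i^{\beta-1}\le\delta_j\le\rho_j/c_i\quad(i\ge a_j),\qquad\rho_j/c_{a_j}\le2\delta_j,\qquad\delta_j\le4c_{a_j}^{\beta-1}.\tag{A-2}$$

For $a_j\le a\le j$ and $b=2j-a$, we also have

$$c_ac_b=4^{-j},\qquad\rho_j/c_a=\ell^{-4}c_b,\qquad\rho_j/c_a^2\le\ell^{-4},\qquad c_b^2\le\ell^4\rho_j.\tag{A-3}$$

By A1, the functions $\mu_t$ and their gradients are bounded by $C$ within distance one of $\Theta$. Every output of Algorithm 1 therefore has second moment at most $C$.

For a window $W$, let $\theta_W$ be the parameter vector of its first iteration. Let $f_W$ be the average of $\mu_t(\theta_W+\cdot)$ over all periods of $W$. Let $f_W^{i,r}$ be the average over the periods assigned to probe $(i,r)$. Let $f_k$ be the average of $\mu_t(\theta_k+\cdot)$ over iteration $k$. All these functions lie in $\mathcal H$, and they satisfy $|\Gamma(f)|\le\|\nabla f(0)\|^2/(2\lambda)\le C$.

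Suppose that the parameter vector is held at $\theta_W$ throughout a window of level $j$, and condition on $\theta_W$ and the assignments. Distinct probes are then independent. Integration by parts in (3), and independence across iterations, give

$$\begin{aligned}\mathsf E\hat g_{i,r}&=g_i(f_W^{i,r}),&\mathsf E\|\hat g_{i,r}-\mathsf E\hat g_{i,r}\|^2&\le C\rho_j^2/c_i^2,\\ \mathsf E\hat H_{i,r}&=H_i(f_W^{i,r}),&\mathsf E\|\hat H_{i,r}-\mathsf E\hat H_{i,r}\|^2&\le C\rho_j^2/c_i^4.\end{aligned}\tag{A-4}$$

Let $\mathcal G$ be the $\sigma$-field generated by all assignments and all optimization probes. It determines every $\theta_k$ and which windows are quiet. The other observations never feed back into the inputs, so they are independent given $\mathcal G$. In particular, (A-4) holds conditionally on $\mathcal G$ for the inference probes of a quiet window.

## Appendix B. Auxiliary Lemmas

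**Lemma 2.** *There is a constant $A_0$, independent of $A$, such that the following event $\mathcal E\in\mathcal G$ has probability at least $1-Cn^{-2}$. For every window $W$, of level $j$ say, and every probe,*

$$\|\nabla f_W^{i,r}(0)-\nabla f_W(0)\|\le A_0\delta_j,$$

*and if $W$ is active, then $\|\tilde g_W-\nabla f_W(0)\|\le A_0\delta_j$.*

*Proof.* Condition on the history before $W$. By the random assignment, $\nabla f_W^{i,r}(0)$ is an average of $T_j$ independent bounded vectors, and its mean is $\nabla f_W(0)$. Hoeffding's inequality bounds its deviation by $C\sqrt\ell\rho_j$, except with probability $Cn^{-3}$. This is at most $C\delta_j$, because $\rho_j^{1/\beta}\le\ell^{-4/3}$.

Next consider the run in which updates are suspended during $W$. If $W$ is active, this run produces the same $\tilde g_W$ as the actual one. Condition on assignments for which the first bound holds. By (A-1), (A-2) and (A-4), the $K$ vectors entering the median are independent, with mean squared distance at most $C\delta_j^2$ from $\nabla f_W(0)$.

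For large $A_0$, Chebyshev's inequality shows that a given coordinate of one vector errs by more than $A_0\delta_j/\sqrt p$ with probability at most $1/4$. The median does so with probability at most $e^{-K/8}\le n^{-3}$. There are at most $n$ pairs of a window and a probe, so a union bound finishes the proof. ∎

We fix $A=A_0(1+2L/\lambda)$. A quiet window of level $j$ has $\|\tilde g_W\|\le A\delta_j$. On $\mathcal E$ it therefore satisfies

$$\|\nabla f_W(0)\|\le3A\delta_j,\qquad\|\nabla f_W^{i,r}(0)\|\le3A\delta_j\quad\text{for every probe}.\tag{B-1}$$

Call an iteration *clean* if $\mu_t=\mu_{t+1}$ for each of its periods $t<n$. At most $M-1$ iterations are not clean. Call iteration $k$ *regular* if it is clean, has no update, and $k<N$.

Let $j(k)$ be the largest level of a window that contains $k$ and consists of regular iterations. Set $j(k)=-1$ if there is no such window. Windows are nested, so every window $W\ni k$ of level at most $j(k)$ is quiet and has $f_W=f_k$. Write $\Delta=\ell^{13}M/n$.

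**Lemma 3.** *On $\mathcal E$, we have $N^{-1}\sum_{k=1}^N16^{-j(k)}\le C\Delta$.*

*Proof.* We first count updates. The clean iterations form at most $M$ maximal runs. Within one run the mean is a single function $\mu$, with minimizer $\theta^*$.

Each update of the run, except possibly the first, uses a window that starts after the preceding update. This window lies in the run, so $\nabla f_W(0)=\nabla\mu(\theta_k)$. Thus

$$L\|\theta_k-\theta^*\|\ge\|\nabla\mu(\theta_k)\|\ge(A-A_0)\delta_j=2LA_0\delta_j/\lambda.$$

The map $\theta\mapsto\theta-\nabla\mu(\theta)/L$ is a $(1-\lambda/L)$-contraction that fixes $\theta^*\in\Theta$. Projection is nonexpansive, so

$$\|\theta_{k+1}-\theta^*\|\le\Big(1-\frac\lambda L\Big)\|\theta_k-\theta^*\|+\frac{A_0\delta_j}L\le\Big(1-\frac\lambda{2L}\Big)\|\theta_k-\theta^*\|.$$

Since $\delta_j\ge n^{-1/2}$, the distance before each such update lies between $C^{-1}n^{-1/2}$ and the diameter of $\Theta$. A run therefore has at most $C\ell$ updates, and at most $C\ell M$ iterations are irregular.

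Suppose that $j(k)=j$. The aligned block of length $T_{j+1}$ containing $k$ then contains an irregular iteration. If the block is a window, this follows from maximality of $j(k)$. Otherwise the block contains $N$.

Hence at most $C\ell MT_{j+1}$ iterations have $j(k)=j$, and they contribute at most $C\ell^9M$ to the sum. There are at most $C\ell$ values of $j$, and $N\ge n/(C\ell^3)$. ∎

**Lemma 4.** *Let $W$ be a quiet window of level $j$ with $e_W$ iterations that are not clean. On $\mathcal E$,*

$$\mathsf E[\hat D_W^2\mid\mathcal G]\le\frac{C}{\ell^6T_j},\qquad\Big|\mathsf E[\hat D_W\mid\mathcal G]-\big(G_j-G_{j-1}\big)(f_W)\Big|\le C\ell\Big(\frac{e_W}{T_j}+n^{-2}\Big).$$

*Proof.* We prove the corresponding bounds for $\hat G_j$, and may assume $a_j\le j$. The same argument covers $\hat G_{j-1}$, because (A-4) and (B-1) remain true with the larger numbers $\rho_{j-1}=4\rho_j$ and $\delta_{j-1}$. All expectations and $L^2$ norms $\|\cdot\|_2$ are conditional on $\mathcal G$.

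*Second moment.* By (A-1), (A-2), (A-4) and (B-1), for $i\ge a_j$,

$$\|\hat g_{i,r}\|_2\le C\rho_j/c_i,\qquad\|\hat H_{i,r}\|_2\le C(1+\rho_j/c_i^2).$$

Let $a_j\le a\le j$ and $b=2j-a$. Each step of (5) uses a probe that is independent of the current iterate. The iterates therefore satisfy

$$\|x^{(r)}\|_2\le\big(1-\lambda/L+C\rho_j/c_a^2\big)\|x^{(r-1)}\|_2+C\rho_j/c_a.$$

By (A-3), the factor in parentheses is at most $1-\lambda/(2L)$ for large $n$. Hence $\|\hat x_a\|_2$ and $\|\hat x_a'\|_2$ are at most $C\rho_j/c_a=C\ell^{-4}c_b$.

These two vectors and probe $(i,0)$ are independent. For each index $i\in\{b,b-1\}$ that occurs in (6), we obtain from (A-3)

$$\|\hat P_i(\hat x_a,\hat x_a')\|_2\le C\frac{\rho_j}{c_b}\,\ell^{-4}c_b+C\Big(1+\frac{\rho_j}{c_b^2}\Big)\ell^{-8}c_b^2\le C\ell^{-4}\rho_j.$$

There are at most $2\ell$ such terms, so $\|\hat G_j\|_2\le C\ell^{-3}\rho_j$.

*Mean.* Each monomial of $\hat G_j$ contains at most one factor from each probe. By independence, $\mathsf E\hat G_j$ is obtained by replacing every $\hat g_{i,r}$ and $\hat H_{i,r}$ by its mean.

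In a clean iteration all periods have the same mean function. So these means differ from $g_i(f_W)$ and $H_i(f_W)$ by at most $Ce_W/T_j$. With $x_a$ computed from $f_W$,

$$\mathsf Ex^{(r)}-x_a=\big(I-\mathsf E\hat H_{a,r}/L\big)\big(\mathsf Ex^{(r-1)}-x_a\big)-\big(\mathsf E\hat g_{a,r}+\mathsf E\hat H_{a,r}\,x_a\big)/L.$$

The matrix factor has norm at most $1-\lambda/L$, and the last term has norm at most $Ce_W/T_j$. Since $(1-\lambda/L)^K\le n^{-2}$, both $\mathsf E\hat x_a$ and $\mathsf E\hat x_a'$ are within $C(e_W/T_j+n^{-2})$ of $x_a$. All the means involved are bounded by $C$. Each term of (6) therefore has an error of this order, and summing gives the claim. ∎

The last lemma serves the lower bounds. The *record* of an algorithm consists of its random seed, inputs and outputs.

**Lemma 5.** *An algorithm makes at most $m$ adaptive queries to the mean function $\nu+\psi_z$, with $\mathcal N(0,\bar\sigma^2)$ noise. Here $\psi_z=z\phi_1+z^2\phi_2$ for real functions $\phi_1,\phi_2$. Suppose that $m|\psi_z(\theta)|^2\le\bar\sigma^2$ for all $\theta$ and all complex $|z|\le B$. Then, for real $z$, the likelihood ratio of the record against $z=0$ is*

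$$\Lambda_z=1+\sum_{l\ge1}z^l\Lambda^{(l)},\qquad\|\Lambda^{(l)}\|_{L^2(\mathsf P_0)}\le2B^{-l}.$$

*Proof.* Let $Z_t$ be the standardized residuals under $\mathsf P_0$, and put $\zeta_t=\psi_z(X_t)/\bar\sigma$. Then $\Lambda_z=\exp\sum_t(\zeta_tZ_t-\zeta_t^2/2)$, which is entire in $z$. For complex $z$,

$$|\Lambda_z|^2=\exp\Big(\sum_t\big[2Z_t\operatorname{Re}\zeta_t-2(\operatorname{Re}\zeta_t)^2\big]\Big)\exp\Big(\sum_t|\zeta_t|^2\Big).$$

The first factor has mean one because $\zeta_t$ is predictable. The second is at most $e$ when $|z|\le B$. So $\|\Lambda_z\|_2\le2$ on the circle $|z|=B$. Cauchy's formula and Minkowski's inequality give the bound. ∎

## Appendix C. Proofs

Proposition 1 and Theorem 1 are trivial when $\Delta>1$, since the errors are bounded. In their proofs we assume $\Delta\le1$.

### C.1 Proof of Proposition 1

Let period $t$ belong to iteration $k$. On $\mathcal E$, if $j(k)\ge0$, then (B-1) and strong convexity give

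$$\|\theta_k-\theta_t^*\|^2\le C\delta_{j(k)}^2\le C\big(16^{-j(k)}\big)^{(\beta-1)/\beta}.$$

The last bound also holds if $j(k)=-1$, because $\Theta$ is bounded. By Jensen's inequality and Lemma 3, its average over $k$ is at most $C\Delta^{(\beta-1)/\beta}$. The leftover periods and the complement of $\mathcal E$ add at most $C(\tau/n+n^{-2})\le C\Delta$. Finally, $13(\beta-1)/\beta<9$. ∎

### C.2 Proof of Lemma 1

If $a_j>j$, then $\delta_j<c_j^{\beta-1}$. In this case $G_j=0$ and $|\Gamma(f)|\le C\delta_j^2\le C4^{-j(\beta-1)}$.

Now let $a_j\le j$, put $b^*=2j-a_j$, and let $x^*$ minimize $f$. By (A-1) and (A-2), the points $x^*$ and $x_a$, $a_j\le a\le j$, lie in the ball $\mathcal B$ of radius $(3A+L)\delta_j/\lambda$ about the origin.

By (A-2) and (A-3), $\delta_j\le c_i$ for every $i\le b^*$. For such $i$ and $x\in\mathcal B$, (A-1) gives

$$\|\nabla P_i(x)-\nabla f(x)\|\le L\big(c_i^{\beta-1}+c_i^{\beta-2}\|x\|+\|x\|^{\beta-1}\big)\le Cc_i^{\beta-1}.\tag{C-1}$$

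Taking $x=x^*$ shows that $\|x_a-x^*\|\le Cc_a^{\beta-1}$.

We replace each $x_a$ in $G_j(f)$ by $x^*$. For $a<j$ and $b=2j-a$, (C-1) shows that $P_b-P_{b-1}$ is $Cc_b^{\beta-1}$-Lipschitz on $\mathcal B$. The replacement changes this term by at most

$$C(c_ac_b)^{\beta-1}=C4^{-j(\beta-1)}.$$

Since $x_j$ minimizes $P_j$, the first term changes by at most $L\|x_j-x^*\|^2/2$, which obeys the same bound. There are at most $\ell$ terms.

After the replacements, the sum telescopes to $P_{b^*}(x^*)$. Integrating (C-1) from $0$ to $x^*$ and using (A-2),

$$|P_{b^*}(x^*)-\Gamma(f)|\le C\delta_jc_{b^*}^{\beta-1}\le C(c_{a_j}c_{b^*})^{\beta-1}=C4^{-j(\beta-1)}.\qquad∎$$

### C.3 Proof of Theorem 1

Let $\tilde\mu_n$ be the estimator (7) before projection. Define

$$S_n=\frac1N\sum_k\big(\bar y_k-\mathsf E[\bar y_k\mid\mathcal G]\big),\qquad R_n=\frac1N\Big(\sum_{W\text{ quiet}}|W|\hat D_W-\sum_k\Gamma(f_k)\Big).$$

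In a clean iteration, $\mathsf E[\bar y_k\mid\mathcal G]+\Gamma(f_k)=\mu_t^*$ for each of its periods $t$. The other iterations and the leftover periods contribute bounded terms. Hence

$$|\tilde\mu_n-\mu^*-S_n-R_n|\le CM/N\le C\Delta.\tag{C-2}$$

Also $\mathsf ES_n^2\le C/n$. It remains to bound $R_n$ on $\mathcal E$.

*Fluctuation.* Given $\mathcal G$, the corrections of windows of the same level are independent. Lemma 4 and the triangle inequality over levels bound the conditional standard deviation of $R_n$ by

$$\sum_j\frac1N\Big(\frac N{T_j}\,T_j^2\,\frac C{\ell^6T_j}\Big)^{1/2}\le\frac C{\ell^2\sqrt N}\le\frac C{\sqrt{n\ell}}.$$

*Bias.* For a quiet window of level $j$, write $D_W=(G_j-G_{j-1})(f_W)$. At each level, $\sum_We_W\le M$. By Lemma 4, $\mathsf E[R_n\mid\mathcal G]$ is therefore within $C\ell^2M/N\le C\Delta$ of

$$\frac1N\sum_k\Big(\sum_{W\ni k,\ W\text{ quiet}}D_W-\Gamma(f_k)\Big).\tag{C-3}$$

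Fix $k$. The windows of levels $0,\dots,j(k)$ that contain $k$ are quiet and have $f_W=f_k$. Their terms telescope to $G_{j(k)}(f_k)$. By (B-1) and Lemma 1,

$$|G_{j(k)}(f_k)-\Gamma(f_k)|\le C\ell\,4^{-j(k)(\beta-1)}.$$

This also holds for $j(k)=-1$, because $G_{-1}=0$ and $|\Gamma(f_k)|\le C$.

Now take a quiet window $W\ni k$ of level $j>j(k)$. By (B-1), Lemma 1 applies to $f_W$ at level $j$. It also applies at level $j-1$ if $j\ge1$, and for $j=0$ we use $|\Gamma(f_W)|\le C$. Both $G_j(f_W)$ and $G_{j-1}(f_W)$ thus approximate the same number $\Gamma(f_W)$, and

$$|D_W|\le C\ell\,4^{-j(\beta-1)}.$$

These bounds are summable over $j>j(k)$.

The $k$th summand of (C-3) is therefore at most $C\ell(16^{-j(k)})^{(\beta-1)/2}$ in absolute value. Since $(\beta-1)/2\le1$, Jensen's inequality and Lemma 3 bound (C-3) by $C\ell\Delta^{(\beta-1)/2}$. We conclude that

$$\mathsf E\big[|\tilde\mu_n-\mu^*-S_n|\,\mathbf 1_{\mathcal E}\big]\le C(n\ell)^{-1/2}+C\ell^{14}(M/n)^{(\beta-1)/2}.\tag{C-4}$$

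The projection in (7) cannot increase the error, and it bounds the error by $3L$ outside $\mathcal E$. This proves the theorem. ∎

### C.4 Proof of Theorem 2

Here constants may also depend on $d$ and $L'$. The growth condition implies that $\Delta\to0$ and that the bound in Proposition 1 tends to zero.

Let $U$ be the set of unperturbed periods in iterations $1,\dots,N$, so that $|U|/n\to1$. Put

$$\tilde\sigma^2=\frac1{|U|}\sum_{t\in U}\sigma_t^2(\theta_{\lceil t/\tau\rceil}).$$

Proposition 1, A3 and the Lipschitz condition give $\tilde\sigma^2-\sigma_*^2\to0$ in probability.

Given $\mathcal G$, the variable $S_n$ is an average of $|U|$ independent centered variables with bounded $(2+d)$th moments. Its conditional variance is $\tilde\sigma^2/|U|$. On the event $\tilde\sigma^2\ge1/(2L')$, whose probability tends to one, the Lyapunov ratio is at most $Cn^{-d/2}$. Hence $\sqrt nS_n/\sigma_*$ converges in law to $\mathcal N(0,1)$.

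By (C-4), $\sqrt n(\tilde\mu_n-\mu^*-S_n)\to0$ in probability. Since $|\mu^*|\le L$, we have $\hat\mu_n=\tilde\mu_n$ with probability tending to one.

In a clean iteration, the unperturbed outputs share one mean, so $\mathsf E[s_k^2\mid\mathcal G]$ is the average of their variances. Therefore $|\mathsf E[v_n\mid\mathcal G]-\tilde\sigma^2|\le CM/N\to0$.

Each $s_k^2$ is at most twice the average of the squared outputs, so its conditional moment of order $1+d/2$ is at most $C$. For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) prove $\mathsf E|\sum Z_k|^r\le2\sum\mathsf E|Z_k|^r$. Applying this conditionally on $\mathcal G$ gives

$$\mathsf E\big|v_n-\mathsf E[v_n\mid\mathcal G]\big|^{1+d/2}\le CN^{-d/2}\to0.$$

So $v_n-\sigma_*^2\to0$ in probability, and Slutsky's theorem completes the proof. ∎

### C.5 Proof of Theorem 3

We use the usual testing argument. Suppose that $\mu^*$ is constant under each of two priors on black-boxes, with values $2s$ apart. If the two laws of the record are within $1/2$ in total variation, then some black-box has $\mathsf P(|\hat\mu-\mu^*|\ge s)\ge1/4$. It suffices to obtain each of the three terms separately. The second construction uses random signs, as for quadratic functionals (Bickel and Ritov, 1988). The third uses moment matching (Lepski et al., 1999).

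Translate so that the origin is interior to $\Theta$. Let $\xi$ be the first coordinate of $\theta$, and let $\mathbf e_1$ be the first basis vector. Put

$$\omega=(\lambda+L)/2,\qquad q(\theta)=\omega\|\theta\|^2/2,\qquad m=\lceil n/M\rceil.$$

Fix a smooth compactly supported function $\chi$ with $\chi(\xi)=\xi$ on $[-1,1]$. Below, $\eta\in(0,1)$ is a sufficiently small constant.

If $\phi$ has bounded second and third derivatives and $0<h\le1$, then the second derivative of $h^\beta\phi(\xi/h)$ is bounded and $(\beta-2)$-Hölder, uniformly in $h$. It follows that

$$q(\theta)-\omega zh\chi(\xi/h)+b\cos(\pi\xi/w)$$

belongs to $\mathcal H$ whenever $h,w\in(0,1]$, $|z|\le\eta h^{\beta-1}$ and $|b|\le\eta w^\beta$. The minimizers and minima below have size $O(\eta)$, so A1 holds.

*First term.* Compare the stationary means $q\pm\eta n^{-1/2}$. The Kullback–Leibler (KL) divergence is $2\eta^2/\bar\sigma^2$, and Pinsker's inequality applies.

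*Second term.* Take

$$h=(Mm^2)^{-1/(4\beta)},\qquad z_0=\eta h^{\beta-1},\qquad\psi_z=-\omega zh\chi(\xi/h).$$

Under the first prior every mean is $q$, so $\mu^*=0$. Under the second, each segment has mean $q+\psi_{\pm z_0}$ with an independent fair sign. The minimizer is then $\pm z_0\mathbf e_1$, and $\mu^*=-\omega z_0^2/2$.

Condition on the record before a segment. Lemma 5 applies with $B=1/(Ch\sqrt m)$, and $z_0/B=C\eta M^{-1/4}\le1/2$. Odd powers cancel in the mixture, so

$$\big\|\tfrac12(\Lambda_{z_0}+\Lambda_{-z_0})-1\big\|_2\le4(z_0/B)^2.$$

The conditional KL divergence is at most the square of this norm, hence at most $C\eta^4/M$. By the chain rule, the total divergence is at most $C\eta^4\le1/2$, and Pinsker's inequality applies. Finally, $m\le2n/M$ gives $z_0^2\ge C^{-1}(M/n^2)^{(\beta-1)/(2\beta)}$.

*Third term.* Take

$$h=m^{-1/(2\beta)},\qquad B=\eta h^{\beta-1},\qquad J=\lceil\log_4(8M)\rceil,\qquad w=B/(4J),$$

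and

$$\nu=q+\eta w^\beta\cos(\pi\xi/w),\qquad\psi_z=-\omega zh\chi(\xi/h)+\omega z^2/2.$$

Since $B\le h$, we have $|\psi_z|\le C\eta h^\beta=C\eta m^{-1/2}$ for complex $|z|\le B$. So Lemma 5 applies in each segment.

On the slab $|\xi|\le h$,

$$\nu+\psi_z=\tfrac\omega2\|\theta-z\mathbf e_1\|^2+\eta w^\beta\cos(\pi\xi/w).$$

For $z=iw$ with $i\in\{0,\dots,J\}$, the gradient vanishes at $z\mathbf e_1$. By convexity, the minimum is $(-1)^i\eta w^\beta$.

In each segment, draw $i$ independently from the Binomial$(J,1/2)$ law. Condition it to be even under the first prior and odd under the second. Then $\mu^*$ equals $\eta w^\beta$ and $-\eta w^\beta$, respectively.

Given any record before a segment, the two conditional densities of that segment's outputs, relative to $z=0$, differ by

$$2^{1-J}\sum_{i=0}^J(-1)^i\binom Ji\Lambda_{iw}.$$

This $J$th finite difference annihilates polynomials of degree below $J$. Since $iw\le B/4$, Lemma 5 bounds its $L^1$ norm by $4\sum_{l\ge J}4^{-l}\le1/M$. The conditional total variation distance is therefore at most $1/(2M)$.

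Coupling the records segment by segment bounds their total variation distance by $1/2$. Finally,

$$w^\beta=\eta^\beta m^{-(\beta-1)/2}(4J)^{-\beta}\ge\frac{(M/n)^{(\beta-1)/2}}{C\log^\beta(2M)}.\qquad∎$$

### C.6 Proof of Theorem 4

The term $n^{-1/2}$ was obtained in C.5 with quadratic means. It dominates $M/n$ when $M$ is bounded, so we may assume that $M$ exceeds a large constant. The construction exploits the fact that a quadratic regression with random coefficients is not identified (cf. Masten, 2018).

For $b=(b_0,b_1,b_2)\in[-\eta,\eta]^3$, the function $q(\theta)+b_0+b_1\xi+b_2\xi^2$ satisfies A1. Its minimum is

$$F(b)=b_0-\frac{b_1^2}{2(\omega+2b_2)}.$$

Let $\mathcal D=\partial_{b_1}^2-\partial_{b_0}\partial_{b_2}$. Choose a nonzero smooth $\varphi\ge0$, supported inside the cube, with $|\mathcal D\varphi|\le(2\eta)^{-3}$. Then $\pi_\pm=(2\eta)^{-3}\pm\mathcal D\varphi$ are probability densities on the cube.

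For every $\xi$, the operator $\mathcal D$ annihilates all smooth functions of $b_0+b_1\xi+b_2\xi^2$. The Gaussian density of an output is such a function. Integration by parts shows that, at every input, the output has the same law under $\pi_+$ and $\pi_-$.

On the other hand, $\mathcal DF=-1/(\omega+2b_2)$. The two means of $F$ therefore differ by the constant

$$s=2\int\frac{\varphi(b)}{\omega+2b_2}\,db>0.$$

Draw $b$ independently from $\pi_+$, or from $\pi_-$, in each of the first $M-1$ periods. Use the mean $q$ afterwards. The record has the same law under both priors, while the prior means of $\mu^*$ differ by $s'=s(M-1)/n$.

Under one of the priors, $\hat\mu$ is thus at distance at least $s'/2$ from the prior mean with probability at least $1/2$. The prior variance of $\mu^*$ is at most $CM/n^2$. For large $M$, Chebyshev's inequality puts $\mu^*$ within $s'/4$ of its prior mean with probability at least $3/4$. So $|\hat\mu-\mu^*|\ge s'/4$ with probability at least $1/4$ under that prior, and hence for some black-box. ∎

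### C.7 Proof of Proposition 2

Use the segments and notation of C.5. Each segment has length between $m/2$ and $m$. Give each one an independent fair sign, which places its minimizer at $\pm z_0\mathbf e_1$. Fix one segment and all the other signs, and let $\mathsf P_\pm$ be the two laws of the record.

Suppose that $\mathrm{KL}(\mathsf P_+,\mathsf P_-)\le1/2$. Any point computed from the record then fails to have the correct sign in its first coordinate with average probability at least $1/4$. Its average optimality gap in this segment is at least $\lambda z_0^2/8$.

For (ii), use the means $q\mp\omega z_0h\chi(\xi/h)$ with $h=m^{-1/(2\beta)}$ and $z_0=\eta h^{\beta-1}$. The divergence is at most $Cmz_0^2h^2=C\eta^2\le1/2$.

For (i), use the means $\omega\|\theta\mp z_0\mathbf e_1\|^2/2$ with $z_0=\eta m^{-1/4}$. They differ by $2\omega z_0|\xi|$ in absolute value. Let $r_+$ be the expected total gap of the segment's inputs under $\mathsf P_+$. Since $\xi^2\le2(\xi-z_0)^2+2z_0^2$, the divergence is at most $Cz_0^2(r_++mz_0^2)$. So either $r_+\ge mz_0^2$, or the divergence is at most $C\eta^4\le1/2$.

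In every case, the average gap per period is at least $z_0^2/C$. Averaging over segments and signs proves both claims. ∎
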